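# A Martingale Proof of Consistent Merging for Sparse Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Markov chains save parameters by pooling the histories that predict the next symbol in the same way. Xiong, Jääskinen and Corander learn such models by merging clusters of histories according to a Bayes factor, and their main theorem states that this criterion is consistent. The usual route to such a result combines Stirling's formula with a bound of iterated logarithm type on the transition counts. We give a short proof that needs neither. Reweighting the prior by a pole at the true transition vector yields a nonnegative supermartingale, and its boundedness supplies the penalty for keeping equal clusters apart. The proof gives almost sure convergence, with rates, for all Dirichlet hyperparameters and all transition probabilities, including zeros.

**Keywords:** Bayes factor, consistency, Hellinger distance, sparse Markov chains, supermartingale.

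## 1 Introduction

A Markov chain of high order has more transition vectors than a sequence of moderate length can determine. Sparse Markov chains (Jääskinen et al., 2013) and minimal Markov models (García and González-López, 2010) respond by letting arbitrary groups of states share one vector. Xiong et al. (2016) search for these groups by repeatedly merging the neighboring clusters with the largest Bayes factor. Their Theorem 1 justifies the criterion: the log Bayes factor tends to $+\infty$ if the two clusters have the same transition vector, and to $-\infty$ otherwise.

The first limit is the harder one, since both models are then correct and the evidence grows only logarithmically. The closest earlier result is Theorem 2.1 of García and González-López (2010), which treats merging by the Bayesian information criterion (BIC). Its proof rests on an almost sure bound $o(\sqrt{n\log n})$ for the centered transition counts, of the kind given by the law of the iterated logarithm or by the typicality results of Csiszár (2002). To pass from BIC to a Bayes factor one also needs a Stirling or Laplace approximation; see Chib and Kuffner (2016) for a review. Iterated logarithm laws likewise feature in the almost sure results of Slobodianik et al. (2009) for Bayesian networks and of Jin (2026) for singular models. Ghosal et al. (2008) compare prior masses of small balls instead, and obtain convergence in probability for independent observations.

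We show that a single supermartingale makes the comparison of prior masses work almost surely. Let $\ell$ be the likelihood ratio against the true vector, $h$ the Hellinger distance from that vector, and $\pi$ the prior. If $h^{-s}$ is integrable, then $\int h^{-s}\ell\,d\pi$ is a nonnegative supermartingale and therefore stays bounded. The likelihood is negligible unless $h$ is at most about $n^{-1/2}$, so $\int\ell\,d\pi$ is at most about $n^{-s/2}$. This is the required penalty, and it uses only a crude bound on the counts.

The ingredients are classical. Mixtures of likelihood ratios were used as martingales by Ville (1939), and Robbins and Siegmund (1970) used mixing densities with a pole to obtain iterated logarithm boundaries. Bounding a marginal likelihood from below through the prior mass near the truth goes back to Schwartz (1965), and controlling likelihood ratios by the Hellinger distance is familiar from Le Cam (1973). Our contribution is to use the pole to bound the marginal likelihood directly, so that no sharp fluctuation bound is ever needed.

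Section 2 fixes the notation and Section 3 contains the theorem and its proof. Section 4 compares the proof with the usual argument, and Section 5 comments on its scope.

## 2 Sparse Markov chain models

Let $\{X_t\}_{t\ge1}$ be a time homogeneous Markov chain of order $m$ on $\mathcal X=\{1,\dots,J\}$, $J\ge2$, with any initial distribution. For $t>m$ its state is $Z_t=(X_{t-1},\dots,X_{t-m})$. Given the past, $X_t$ has distribution $\mathbf p_{i|\cdot}$ when $Z_t=i$.

**Definition 1** (Cluster). *A cluster is a nonempty set $c\subseteq\mathcal X^m$ of states with a common transition vector, denoted by $\mathbf p_{c|\cdot}$.*

Every class of a sparse Markov model for the chain is a cluster, and so is every class of a finer partition. For a sequence of length $n$, put

$$
n_{c|j}=\#\{m<t\le n: Z_t\in c,\ X_t=j\},\qquad N_c=\sum_{j=1}^J n_{c|j}.
$$

Let $\pi$ be the Dirichlet distribution with positive parameters $\alpha q_1,\dots,\alpha q_J$ on the open probability simplex $\Theta$. The classes of a partition receive independent priors $\pi$. Hence the Bayes factor for merging disjoint clusters $u$ and $v$ is

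$$
BF_{uv}=\frac{\int\prod_j\theta_j^{\,n_{u|j}+n_{v|j}}\,d\pi}{\int\prod_j\theta_j^{\,n_{u|j}}\,d\pi\ \int\prod_j\theta_j^{\,n_{v|j}}\,d\pi}.\tag{1}
$$

Evaluating the integrals gives the Gamma function formula (8) of Xiong et al. (2016). We leave them unevaluated.

Three textbook facts will be used.

* **(F1)** In a finite Markov chain, almost surely every state that is visited infinitely often has a positive limiting frequency. This is the ergodic theorem (Norris, 1997, Theorem 1.10.2), applied to the recurrent class that the chain enters.
* **(F2)** A martingale $e$ that starts at $0$ and has increments bounded by $1$ in absolute value satisfies $P(|e_n|\ge x)\le2\exp(-x^2/(2n))$ for $x>0$ (Azuma, 1967).
* **(F3)** A nonnegative supermartingale converges almost surely to a finite limit (Williams, 1991, Chapter 11).

## 3 Consistency of merging from observed sequence data

For a cluster $c$ whose vector $p=\mathbf p_{c|\cdot}$ has support $A=\{j:p_j>0\}$, define

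$$
\ell_c(\theta)=\prod_{j\in A}\Big(\frac{\theta_j}{p_j}\Big)^{n_{c|j}},\qquad
h_c(\theta)=\big\|\sqrt\theta-\sqrt p\,\big\|_2,\qquad
\kappa_c=|A|-1+2\sum_{j\notin A}\alpha q_j,
$$

with square roots taken coordinatewise. We always have $\kappa_c>0$, and $\kappa_c=J-1$ when $p$ has no zeros.

**Theorem 1** (Xiong et al., 2016). *Let $u$ and $v$ be disjoint clusters. Almost surely on the event that both are visited infinitely often,*

$$
\lim_{n\to\infty}\log BF_{uv}=\begin{cases}+\infty,&\mathbf p_{u|\cdot}=\mathbf p_{v|\cdot},\\-\infty,&\mathbf p_{u|\cdot}\ne\mathbf p_{v|\cdot}.\end{cases}
$$

The event has probability one if the chain is irreducible. The original statement leaves the condition on visits implicit, but it cannot be omitted. If $u$ is visited only finitely often, then $BF_{uv}\le(\int\prod_j\theta_j^{n_{u|j}}d\pi)^{-1}$ stays bounded, and if $u$ is never visited, then $BF_{uv}=1$.

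*Proof.* Steps 1–3 concern one cluster $c$, whose subscript we drop. Statements about the data hold almost surely on the event that $c$ is visited infinitely often, and their constants may depend on the sample path but not on $\theta$. By (F1), there is $\delta>0$ such that $N\ge\delta n$ for large $n$. Fix $0<\varepsilon<1/2$ and put

$$
r=n^{-1/2-\varepsilon},\qquad R=n^{-1/2+\varepsilon}.
$$

*Step 1: the prior.* Relabel the symbols so that $p_1>0$. Near $p$, the number $\sqrt{\theta_1}$ is bounded away from zero and is a Lipschitz function of $\sqrt{\theta_2},\dots,\sqrt{\theta_J}$. So, up to constant factors, $h$ equals $\max_{j\ge2}|\sqrt{\theta_j}-\sqrt{p_j}|$ there, and the prior density equals $\prod_{j\ge2}\theta_j^{\alpha q_j-1}$. The integral of $t^{\alpha q_j-1}$ over $\{t>0:|\sqrt t-\sqrt{p_j}|\le\rho\}$ has order $\rho$ if $p_j>0$, and order $\rho^{2\alpha q_j}$ if $p_j=0$. Multiplying over $j\ge2$ gives

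$$
\pi(h\le\rho)\asymp\rho^{\kappa}\qquad(\rho\downarrow0).\tag{2}
$$

*Step 2: the likelihood.* The centered count

$$
e_j=n_j-Np_j=\sum_{m<t\le n}\mathbf 1\{Z_t\in c\}\big(\mathbf 1\{X_t=j\}-p_j\big)
$$

is a martingale with increments bounded by $1$. By (F2) with $x=\sqrt n\,\log n$ and the Borel–Cantelli lemma, $e_j=o(nR)$. For $j\in A$, put $z_j=\sqrt{\theta_j/p_j}-1$, so that $|z_j|\le h/\sqrt{p_j}$ and $2\sum_{j\in A}p_jz_j=-h^2$. Since $\log(1+z)\le z$,

$$
\log\ell=2\sum_{j\in A}n_j\log(1+z_j)\ \le\ 2\sum_{j\in A}(Np_j+e_j)z_j=-Nh^2+o(nR)\,h.
$$

On $\{h\le r\}$ the inequality loses only $O(nr^2)=o(1)$, because $\log(1+z)=z+O(z^2)$ near zero. The right side is also $o(1)$ there, because $nRr=1$. Hence, for large $n$,

$$
\log\ell\le Nh(R-h)\ \text{ on }\Theta,\qquad\quad \ell\ge\tfrac12\ \text{ on }\{h\le r\}.\tag{3}
$$

*Step 3: the pole.* Let $s=(1-\varepsilon)\kappa$. By (2), $\pi(h^{-s}>x)=O(x^{-\kappa/s})$ as $x\to\infty$, so $\int h^{-s}d\pi<\infty$. For fixed $\theta$, the process $\ell(\theta)$ starts at $1$ and changes only when $Z_t\in c$. It is then multiplied by $\theta_{X_t}/p_{X_t}$, whose conditional mean is $\sum_{j\in A}\theta_j\le1$. By Tonelli's theorem,

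$$
M_n=\int h^{-s}\ell\,d\pi
$$

is a nonnegative supermartingale, so it is bounded by (F3). Now use (3), splitting the integral at $h=2R$ for the upper bound:

$$
\tfrac12\,\pi(h\le r)\ \le\ \int\ell\,d\pi\ \le\ (2R)^sM_n+\exp(-2NR^2).
$$

The left side has order $n^{-\kappa(1/2+\varepsilon)}$. The right side is $O(n^{-\kappa(1-\varepsilon)(1/2-\varepsilon)})$, since $NR^2\ge\delta n^{2\varepsilon}$. Letting $\varepsilon\downarrow0$ along a sequence, we obtain

$$
\int\ell\,d\pi=n^{-\kappa/2+o(1)}.\tag{4}
$$

*Step 4: two clusters.* Almost surely no transition of probability zero occurs. Dividing the numerator and denominator of (1) by the true likelihood of the transitions from $u$ and $v$ therefore gives

$$
BF_{uv}=\frac{\int\ell_u\ell_v\,d\pi}{\int\ell_u\,d\pi\ \int\ell_v\,d\pi}.
$$

If $\mathbf p_{u|\cdot}=\mathbf p_{v|\cdot}$, then $u\cup v$ is a cluster and $\ell_u\ell_v=\ell_{u\cup v}$. Thus (4) applies to all three integrals with the same $\kappa$, and

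$$
\log BF_{uv}=\big(\kappa/2+o(1)\big)\log n\to+\infty.\tag{5}
$$

Otherwise, the triangle inequality gives $h_u+h_v\ge\Delta:=\|\sqrt{\mathbf p_{u|\cdot}}-\sqrt{\mathbf p_{v|\cdot}}\|_2>0$, so $h_u^2+h_v^2\ge\Delta^2/2$ on $\Theta$. Choose $\delta$ valid for both clusters. Since $h_u,h_v\le\sqrt2$, the first bound in (3) gives $\log(\ell_u\ell_v)\le-\delta\Delta^2n/2+o(n)$ uniformly on $\Theta$. The logarithm of the denominator is $O(\log n)$ by (4). Hence

$$
\log BF_{uv}\le-\delta\Delta^2n/2+o(n)\to-\infty.\qquad\square
$$

The following example checks the rate (5) in a case with zero probabilities.

**Example 1.** *Let $J=m=2$ and let $\pi$ be uniform. Suppose that $u=\{(2,1)\}$ and $v=\{(1,2)\}$ always emit the symbol $1$, and that the other two states emit both symbols with equal probability. Then $u$ and $v$ have positive limiting frequencies, and (1) becomes*

$$
BF_{uv}=\frac{(N_u+1)(N_v+1)}{N_u+N_v+1}\asymp n.
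$$

*This agrees with (5), since $\kappa=2$. The BIC penalty would suggest the order $\sqrt n$.*

## 4 Comparison with the usual argument

The original proof of Theorem 1 is in a supplement (Xiong et al., 2015) that was not available to us. We therefore compare with the simplest complete argument we know, namely that of García and González-López (2010) combined with Stirling's formula. For positive transition probabilities, expanding the Gamma functions gives

$$
\log BF_{uv}=\tfrac{J-1}{2}\log n-G_n+O(1),
$$

where $G_n\ge0$ is the maximized log likelihood lost by merging. That argument then estimates $G_n$ separately in the two cases. Table 1 lists what each proof uses.

| Task | Usual argument | Section 3 |
|---|---|---|
| Complexity penalty | Stirling's formula | Prior mass of a ball, and (F3) |
| Centered counts | $o(\sqrt{n\log n})$, by an iterated logarithm or typicality theorem | $o(n^{1/2+\varepsilon})$, by (F2) and a union bound |
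| Equal vectors | Relative entropy bounded by $\chi^2$ | $\log(1+z)\le z$ |
| Unequal vectors | Log-sum inequality and its equality case | The same bound, and the triangle inequality |
| Zero probabilities | A modified expansion | Only the value of $\kappa$ changes |

Table 1: Ingredients of the two proofs. Both also use the ergodic theorem.

The main saving is in the second row. In the usual argument the squared fluctuations of the counts compete directly with the penalty. A union bound applied to (F2) gives only $G_n=O(\log n)$, which is the order of the penalty itself, so a finer limit theorem must be proved or cited. In Section 3 the counts serve only to locate the likelihood, and an error of a factor $n^{\varepsilon}$ changes the final exponent by only $O(\varepsilon)$.

## 5 Discussion

The Dirichlet form of the prior enters only through (2). The proof therefore applies unchanged to any prior on $\Theta$ that satisfies (2), with some positive exponent, at each of the two true vectors. The rate (5) is the expected one, and we claim no novelty for it. For positive probabilities it is the penalty of Schwarz (1978), and the dependence of such penalties on a prior volume exponent is central to singular learning theory (Watanabe, 2009).

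There are finitely many pairs of clusters, so for an irreducible chain of fixed order all merging decisions between clusters are almost surely correct from some point on. Like the original theorem, this concerns the local criterion. Which pairs the Delaunay triangulation offers for comparison is a separate question.
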